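# Fiber-VFAL: Vertical Federated Adversarial Learning with Communication Polylogarithmic in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical Federated Learning (VFL) splits a network between a server and clients that hold different features. Adversarial training of such a network is expensive, because every step of an attack crosses the split. The convergence bound of CE-VFAL retains an error from lazy propagation. The known ways to remove it need a number of rounds polynomial in the condition number $\kappa$ of the attack or in the input dimension.

We show that neither dependence is necessary. With $C$ clients and $d$ embedding coordinates in total, an attack can be computed to any inverse-polynomial accuracy in $\tilde O(Cd^2)$ rounds, for arbitrary smooth nonlinear client models. All regularity constants, including $\kappa$, enter through logarithms. This gives rates $\tilde O(1/\sqrt{\mathcal K})$ for stochastic training and $O(1/\mathcal K)$ for full-batch training, with no error floor and no power of $\kappa$ in either the rate or the communication. We also prove that $\Omega(d^2)$ propagations through the server are necessary, so the attack cost is optimal up to logarithms for any fixed number of clients. Our protocols use local computation exponential in the embedding width.

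## 1 Introduction

In VFL, each client maps its share of the features to an embedding. The server evaluates the loss on these embeddings and returns a gradient. The messages can be shortened by quantization [Castiglia et al., 2022], error feedback [Valdeira et al., 2024], or Zeroth-Order Optimization (ZOO) [Wang et al., 2023].

**Threat model.** An attacker perturbs each client's features within a convex budget and coordinates these perturbations to maximize the loss. This includes an $\ell_\infty$ budget on the whole input, as well as a separate norm ball for each client.

Adversarial Training (AT) defends against this attacker by solving a maximization problem before each update [Madry et al., 2018]. Lazy propagation reuses a frozen backward signal for several attack steps. It was introduced by Zhang et al. [2019] and analyzed by Seidman et al. [2020]. DecVFAL [Man et al., 2025] and CE-VFAL [Man et al., CE-VFAL] apply it to Vertical Federated Adversarial Learning (VFAL).

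With $M$ rounds per attack and $N$ local steps per round, CE-VFAL bounds the mean squared gradient after $\mathcal K$ iterations by $O(1/\sqrt{\mathcal K})+O(N/M)$. For $N>1$, the explicit bound in its Theorem 1 contains a term that decreases with neither $M$ nor $\mathcal K$. For $N=1$, the attack error decays like $(1-1/\kappa)^M$.

General methods remove this error at a price. An accelerated attack takes $\tilde O(\sqrt\kappa)$ rounds [Nesterov, 2004]. Cutting planes take $\tilde O(D)$ rounds in input dimension $D$ [Nemirovski and Yudin, 1983]. For black-box nonconvex–strongly-concave problems, a power of $\kappa$ is unavoidable in the deterministic [Zhang et al., 2021], stochastic [Zhou, 2026a] and finite-sum [Zhou, 2026b] settings. Distributed methods can exploit weak coupling [Luo et al., 2026] or summands that depend on few coordinates [Ghadiri et al., 2024], but a split network need have neither property.

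**Observation.** A frozen server gradient is exact at every input that produces the same embedding. One round therefore gives a cutting plane at every point of a *fiber* of the client model. At a given precision there are only $e^{\tilde O(d)}$ distinguishable fibers, however large the input is. The difficulty is that fibers are curved and the loss is not concave in the embedding, so ordinary cutting planes cannot be run in embedding space.

For one client, we choose the fiber using the topological central point theorem of Karasev [2012]. Related uses of centerpoints in optimization appear in Basu and Oertel [2017] and Rusciano [2018]. With several clients, no party knows the joint fiber. There we adapt the reweighting method of Clarkson [1995]; see also Daumé III et al. [2012] for distributed reweighting.

**Contributions.**

1. We give a deterministic attack protocol with $\tilde O(Cd^2)$ rounds and quantized messages. Its communication is independent of the input dimension and polylogarithmic in $\kappa$ (Theorem 1).
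2. We remove all three approximation errors from the CE-VFAL bound. We also find an $\varepsilon$-stationary point of the robust loss with total communication polylogarithmic in $\kappa$ (Theorem 2).
3. We prove an $\Omega(d^2)$ lower bound on propagations for randomized attacks with unlimited local computation (Theorem 3).

## 2 Preliminaries

Norms are Euclidean or operator norms, and $Dh$ denotes a Jacobian.

**Vertical Federated Learning.** For sample $i\in[n]$, client $c\in[C]$ computes $h_{i,c}(\eta_c,\theta_c)\in\mathbb R^{d_c}$ from its parameters $\theta_c$ and its features perturbed by $\eta_c$. Write $h_i=(h_{i,c})_c$ and $d=\sum_c d_c\ge C$. The server holds parameters $\psi$ and the loss $\ell_i(u;\psi)$. A client-side regularizer can be carried as one extra embedding coordinate.

**Definition 1. Vertical Federated Adversarial Learning.** Let $\Theta=(\theta,\psi)$ and $\mathcal X=\prod_c\mathcal X_c$, with each $\mathcal X_c$ compact and convex. The task is to minimize $\mathcal R=\frac1n\sum_i\mathcal R_i$, where

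$$\mathcal R_i(\Theta)=\max_{\eta\in\mathcal X}\mathcal A_i(\eta,\Theta),\qquad \mathcal A_i(\eta,\Theta)=\ell_i(h_i(\eta,\theta);\psi).$$

A *propagation* evaluates the server loss and its gradient at one embedding, or loss differences close to it. As usual in communication complexity, local computation is not charged.

## 3 Methodology

**Assumptions.** The following hold for all $i$, $\Theta$ and $\eta\in\mathcal X$.

1. The map $h_i$ is $C^1$. The quantities $\operatorname{diam}\mathcal X$, $\|h_i\|$, $\|Dh_i\|$ and $\|\nabla_u\ell_i\|$ are at most $B$, and $\nabla\ell_i$ is $B$-Lipschitz in $(u,\psi)$.
2. The gradient $\nabla\mathcal A_i$ is $L$-Lipschitz, and $\nabla_\psi\ell_i$ is $L$-Lipschitz in $\psi$. Also $\|\nabla_\Theta\mathcal A_i\|\le G$, the variance of $\nabla\mathcal R_i$ over $i$ is at most $\sigma^2$, and $\mathcal R(\Theta^0)-\inf\mathcal R\le\Delta$.
3. The function $\mathcal A_i$ is $\mu$-strongly concave in $\eta$. We put $\kappa=L/\mu$.

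These are versions of the smoothness, boundedness and concavity conditions of CE-VFAL, with an explicit bound on the range of the quantizer. We enlarge $B\ge2$ so that $L,G,\Delta,\mu\in[1/B,B]$. Only $\log B$ will affect the communication.

Both an attack and a proximal training step are instances of the following problem.

**Definition 2. Split problem of width $d$ and size $B$.** Client $c$ knows a compact convex set $Z_c$, a $C^1$ map $h_c:Z_c\to\mathbb R^{d_c}$, and a diagonal sign matrix $\Sigma_c$. The sign is $+1$ on maximized coordinates and $-1$ on minimized ones. The server knows $\ell:\mathbb R^d\to\mathbb R$. On $Z=\prod_cZ_c$, let $F=\Sigma\nabla(\ell\circ h)$.

We require that $\operatorname{diam}Z$, $\|h\|$, $\|Dh\|$ and $\|\nabla\ell\|$ are at most $B$, that $\nabla\ell$ and $F$ are $B$-Lipschitz, and that

$$\langle F(z)-F(z'),z'-z\rangle\ge\|z-z'\|^2/B.$$

The *solution* is the unique $z^*\in Z$ with $\langle F(z^*),z-z^*\rangle\le0$ for all $z\in Z$. Consequently

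$$\|z-z^*\|^2\le B\langle F(z),z^*-z\rangle\qquad(z\in Z).\tag{1}$$

### 3.1 Compression and ZOO

For a target accuracy $\delta\in(0,1]$, set

$$P=5B^4d,\qquad \rho=(\delta/P^2)^8,\qquad \Lambda=\ln(5B\sqrt d/\rho)=O(\log(Bd/\delta)).$$

Let $Q$ round each coordinate to the nearest multiple of $\rho/\sqrt d$. Let $\Gamma_c$ be the set of these grid points in $[-2B,2B]^{d_c}$, and let $\Gamma=\prod_c\Gamma_c$. Then $\ln|\Gamma_c|\le d_c\Lambda$.

An *exchange* is a pair $(u,p)\in\Gamma^2$ with $\|p-\nabla\ell(u)\|\le\rho$. Client $c$ sends $u_c$ and receives $p_c$. The server can obtain $p$ by rounding its gradient. It can also round the $d$ coordinate difference quotients with step $\rho/(B\sqrt d)$, whose total error is at most $\rho/2$. Thus an exchange needs only loss differences.

### 3.2 Lazy Propagation along Fibers

With $p_c$ frozen, client $c$ can compute, for all $v,\zeta\in Z_c$, the *lazy slope*

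$$\phi_c(v;\zeta,p_c)=\langle\Sigma_cDh_c(\zeta)^\top p_c,\;v-\zeta\rangle.$$

**Lemma 1. Accuracy of lazy slopes.** If $(u,p)$ is an exchange, $v,\zeta\in Z$ and $\|h(\zeta)-u\|\le t$, then

$$\Big|\sum_c\phi_c(v_c;\zeta_c,p_c)-\langle F(\zeta),v-\zeta\rangle\Big|\le B^3(t+\rho).$$

The error depends only on how far the embedding has moved. Define the quantized fiber and the set of points that improve on all of it:

$$Z_c(u_c)=\{\zeta\in Z_c:Q(h_c(\zeta))=u_c\},$$

$$H_c(u_c,p_c)=\{v\in Z_c:\phi_c(v;\zeta,p_c)>3B^3\rho\ \text{ for all }\zeta\in Z_c(u_c)\}.$$

The set $H_c(u_c,p_c)$ is convex and disjoint from $Z_c(u_c)$.

Call $\zeta\in Z_c$ a *$t$-response* to $(u_c,p_c)$ if $\|h_c(\zeta)-u_c\|\le t$ and $\phi_c(v;\zeta,p_c)\le t$ for all $v\in Z_c$. The *codebook* $V_c$ contains one $P\rho$-response for each pair in $\Gamma_c^2$ that has one. The client builds it without communication, and $\ln|V_c|\le2d_c\Lambda$.

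An exchange is *accepted* if every client has a $P^3\rho^{1/4}$-response to it. Checking this takes one bit per client.

**Lemma 2. Certification.** The responses to an accepted exchange form a point within distance $\delta$ of $z^*$. Moreover, there is a fixed $v^*\in\prod_cV_c$ such that every exchange that is not accepted has $v_c^*\in H_c(u_c,p_c)$ for some $c$.

### 3.3 Algorithm

The next two lemmas produce exchanges for which the sets $H_c$ are small.

**Lemma 3. Central embedding.** Let $C=1$ and let $S\subset Z$ be finite and nonempty. There is $u\in\Gamma$ such that, for every $p$, at least $|S|/(d+1)$ points of $S$ lie outside $H_1(u,p)$.

**Lemma 4. Restricted problem.** Suppose client $c$ holds a nonempty list $S_c$ of points of $Z_c$. Let $m=\sum_c|S_c|$, with $\log m=O(\Lambda)$. Using $O(m\Lambda)$ propagations and rounds, each of $O((m+d)\Lambda)$ bits, the parties can find $\zeta\in\prod_c\operatorname{conv}S_c$ with

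$$\langle F_c(\zeta),v-\zeta_c\rangle\le\rho\qquad\text{for all }c\text{ and }v\in S_c.$$

**Algorithm 1: Fiber-VFAL solver.** Stop at the first accepted exchange and output the responses to it.

*One client.* Start with $S=V_1$ and repeat:

1. Make an exchange at the embedding $u$ given by Lemma 3.
2. Replace $S$ by $S\cap H_1(u,p)$.

*Several clients.* Give every codeword weight one and repeat:

1. Client $c$ chooses a list $S_c$ of $\lceil4Cd_c\Lambda\rceil+1$ codewords. The list must meet every set $H_c(u_c,p_c)$, $(u_c,p_c)\in\Gamma_c^2$, that carries at least a $1/(2C)$ fraction of the client's weight.
2. Compute $\zeta$ by Lemma 4 and make an exchange at $u=Q(h(\zeta))$.
3. Client $c$ doubles the weight of each codeword in $H_c(u_c,p_c)$.

### 3.4 Communication Efficiency of Fiber-VFAL

**Theorem 1.** Algorithm 1 deterministically finds a point within distance $\delta$ of the solution of any split problem.

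- For $C=1$, it uses $O(d^2\Lambda)$ propagations and rounds, and $O(d^3\Lambda^2)$ bits.
- For every $C$, it uses $O(Cd^2\Lambda^3)$ propagations and rounds, and $O(C^2d^3\Lambda^5)$ bits.

| Method | Propagations per attack |
|---|---|
| Projected gradient ascent | $\kappa$ |
| Accelerated gradient ascent | $\sqrt\kappa$ |
| Cutting planes in input space | $D$ |
| **Fiber-VFAL** | $Cd^2$ |
| **Lower bound**, with $\kappa,D=d^{O(1)}$ | $d^2$ |

Table 1: Cost of one high-accuracy attack, omitting logarithms.

## 4 Convergence Analysis

In a *stochastic iteration*, the parties draw a uniform sample using a shared seed and attack it with Algorithm 1. One further exchange gives each party its block of the parameter gradient. In a *proximal iteration*, Algorithm 1 solves for the client parameters and all $n$ attacks together.

**Theorem 2.** Under Assumptions 1–3, the following hold for every $\mathcal K\ge1$, with accuracies chosen so that $\Lambda=O(\log(Bd\mathcal K))$ in (a) and (b), and $\Lambda=O(\log(nBd\mathcal K))$ in (c).

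**(a)** Stochastic gradient descent with step $\alpha\le1/(2\kappa L)$ satisfies

$$\frac1{\mathcal K}\sum_{k=0}^{\mathcal K-1}\mathbb E\|\nabla\mathcal R(\Theta^k)\|^2\le\frac{3\Delta}{\alpha\mathcal K}+4\kappa L\alpha\sigma^2.$$

**(b)** Let $J=1+\lceil\log_2\kappa\rceil$. A schedule of at most $2\mathcal K+J$ stochastic iterations returns $\hat\Theta$ with

$$\mathbb E\|\nabla\mathcal R(\hat\Theta)\|^2=O\Big(G\sqrt{\frac{L\Delta}{\mathcal K}}+\frac{G^2J^3}{\mathcal K}\Big).$$

**(c)** Proximal iterations satisfy, deterministically,

$$\frac1{\mathcal K}\sum_{k=1}^{\mathcal K}\|\nabla\mathcal R(\Theta^k)\|^2\le\frac{9L\Delta}{\mathcal K}.$$

A stochastic iteration has the round and bit costs of Theorem 1. A proximal iteration has those costs with $nd$ in place of $d$.

Part (a) keeps the optimization and sampling terms of the CE-VFAL theorem. Its lazy-propagation, compression and zeroth-order terms are absent. Parts (b) and (c) also remove the power of $\kappa$ that comes from the smoothness of $\mathcal R$.

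**Corollary 1.** For $\varepsilon^2\le\min\{L\Delta,G^2\}$, a point with $\mathbb E\|\nabla\mathcal R\|^2\le\varepsilon^2$ can be found in

$$\tilde O\Big(Cd^2L\Delta\,\min\Big\{\frac{G^2}{\varepsilon^4},\frac{n^2}{\varepsilon^2}\Big\}\Big)$$

rounds, where $\tilde O$ hides powers of $\log(nBd/\varepsilon)$.

**Remark 1.** The stochastic bound improves on the same outer loop with a classical attack when $\min\{\sqrt\kappa,D\}\gg Cd^2$. Otherwise the classical attack can be substituted. The full-batch bound improves on the black-box rate $\tilde\Theta(\sqrt\kappa L\Delta/\varepsilon^2)$ when $\sqrt\kappa\gg Cn^2d^2$. Black-box lower bounds are not contradicted, because the clients know their own models.

**Proof Sketch.** By Lemma 2, the codeword $v^*$ survives, or gains weight, at every rejected exchange. Lemmas 3 and 4 allow this only $\tilde O(d^2)$ and $\tilde O(d)$ times, respectively. Accuracy costs only logarithms, so the gradient bias can be made negligible. Part (b) combines the Moreau-envelope argument of Davis and Drusvyatskiy [2019] with the recursive regularization of Allen-Zhu [2018]. Full proofs are in Appendices A and B.

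## 5 Lower Bound

For an affine client model, strong concavity forces the budget to have dimension at most $d$, and ordinary cutting planes need $\tilde O(d)$ propagations. Nonlinear client models require another factor of $d$.

**Theorem 3.** For every $d\ge257$, there are a client map $h$ on a Euclidean ball of dimension $d^{O(1)}$ and a distribution over server losses $\ell$ with the following properties.

1. Maximizing $\ell\circ h$ is always a one-client split problem of width $d$ and size $d^{O(1)}$.
2. Suppose a randomized algorithm knows $h$ and makes at most $M$ queries $u\in\mathbb R^d$, each revealing $\ell$ on the whole cube $u+[-\frac16,\frac16]^d$. If its output is within distance $1$ of the maximizer with probability greater than $1/4$, then $M=\Omega(d^2)$.

Such a query reveals the gradient and any number of nearby loss differences. On this family, Theorem 1 uses $O(d^2\log d)$ propagations. The proof, in Appendix C, hides a path in a tree with $\Theta(d)$ levels, each of which takes $\Omega(d)$ queries to resolve.

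## 6 Conclusions

The communication needed for VFAL can be bounded in terms of the embedding width, with only polylogarithmic dependence on conditioning. For a fixed number of clients, the worst-case cost of an attack is $\tilde\Theta(d^2)$ propagations.

The codebooks are exponentially large, so we claim no practical speedup. The lower bound concerns propagations for one attack, not bits or an entire training run. Polynomial local computation and the optimal dependence on $C$ remain open.

## References

- [Allen-Zhu, 2018] How to make the gradients small stochastically. NeurIPS.
- [Basu and Oertel, 2017] Centerpoints: a link between optimization and convex geometry. SIAM J. Optim.
- [Castiglia et al., 2022] Compressed-VFL: communication-efficient learning with vertically partitioned data. ICML.
- [Clarkson, 1995] Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM.
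- [Daumé III et al., 2012] Efficient protocols for distributed classification and optimization. arXiv:1204.3523.
- [Davis and Drusvyatskiy, 2019] Stochastic model-based minimization of weakly convex functions. SIAM J. Optim.
- [Ghadiri et al., 2024] Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.
- [Grünbaum, 1960] Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math.
- [Karasev, 2012] A topological central point theorem. Topology Appl.; arXiv:1011.1802.
- [Lin et al., 2020] On gradient descent ascent for nonconvex-concave minimax problems. ICML.
- [Luo et al., 2026] Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.
- [Madry et al., 2018] Towards deep learning models resistant to adversarial attacks. ICLR.
- [Man et al., 2025] Accelerated vertical federated adversarial learning through decoupling layer-wise dependencies. NeurIPS.
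- [Man et al., CE-VFAL] T. Man, J. Fang, G. Wang, Y. Bai, Z. Liu, B. Gu and Y. Chang. CE-VFAL: a novel framework for communication-efficient vertical federated adversarial learning.
- [Martins and Astudillo, 2016] From softmax to sparsemax. ICML.
- [Nemirovski and Yudin, 1983] *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- [Nesterov, 2004] *Introductory Lectures on Convex Optimization*. Kluwer.
- [Rusciano, 2018] A Riemannian corollary of Helly's theorem. arXiv preprint.
- [Seidman et al., 2020] Robust deep learning as optimal control: insights and convergence guarantees. arXiv:2005.00616.
- [Valdeira et al., 2024] Communication-efficient vertical federated learning via compressed error feedback. arXiv:2406.14420.
- [Wang et al., 2023] A unified solution for privacy and communication efficiency in vertical federated learning. NeurIPS.
- [Zhang et al., 2019] You only propagate once: accelerating adversarial training via maximal principle. NeurIPS.
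- [Zhang et al., 2021] The complexity of nonconvex-strongly-concave minimax optimization. UAI.
- [Zhou, 2026a] Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.
- [Zhou, 2026b] Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** The difference equals $\langle\Sigma Dh(\zeta)^\top(p-\nabla\ell(h(\zeta))),v-\zeta\rangle$. Its magnitude is at most $B\cdot(\rho+Bt)\cdot B$. ∎

**Proof of Lemma 2.** For an exchange $(u,p)$ and $t\ge\rho$, we have two facts.

(i) *If every $\zeta_c$ is a $t$-response, then $\|\zeta-z^*\|^2\le Pt$.* Indeed $\|h(\zeta)-u\|\le dt$, so (1) and Lemma 1 give
$$\|\zeta-z^*\|^2\le B\big(Ct+B^3(dt+\rho)\big)\le Pt.$$

(ii) *If $\|h(z^*)-u\|\le t$, then every $z_c^*$ is a $Pt$-response.* Apply Lemma 1 with $\zeta=z^*$ and with $v$ differing from $z^*$ only in block $c$.

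By (i), the responses to an accepted exchange are within $P^2\rho^{1/8}=\delta$ of $z^*$.

Now take $u^*=Q(h(z^*))$ and $p^*=Q(\nabla\ell(u^*))$. By (ii), each pair $(u_c^*,p_c^*)$ has a codeword $v_c^*$. By (i), $\|v^*-z^*\|\le P\sqrt\rho$.

Suppose an exchange has $v_c^*\notin H_c(u_c,p_c)$ for every $c$. Then there are $\zeta_c\in Z_c(u_c)$ with $\phi_c(v_c^*;\zeta_c,p_c)\le3B^3\rho$. Lemma 1 gives $\langle F(\zeta),v^*-\zeta\rangle\le5B^3d\rho$. Since $\|F\|\le B^2$, (1) yields

$$\|\zeta-z^*\|^2\le P\rho+B^3P\sqrt\rho\le P^2\sqrt\rho.$$

Hence $\|h(z^*)-u\|\le\rho+BP\rho^{1/4}\le P^2\rho^{1/4}$. By (ii), the exchange is accepted. ∎

**Proof of Lemma 3.** We use Theorem 1.1 of Karasev [2012]: for a continuous map from a simplex with $(d+1)(r-1)+1$ vertices to $\mathbb R^d$, the images of all faces with $d(r-1)+1$ vertices have a common point.

Take $r=\lceil|S|/(d+1)\rceil$ and choose $(d+1)(r-1)+1$ points $v_j$ of $S$. Apply the theorem to $\lambda\mapsto h(\sum_j\lambda_jv_j)$, and let $u$ be the common point after rounding by $Q$.

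The convex hull of any $d(r-1)+1$ chosen points meets $Z_1(u)$. The convex set $H_1(u,p)$ misses $Z_1(u)$, so it contains at most $d(r-1)$ chosen points. At least $r$ lie outside it. ∎

**Proof of Lemma 4.** Let $K_0$ be the product of the probability simplices on the lists $S_c$, and let $z(\lambda)$ be the corresponding tuple of convex combinations. Let $z^\circ=z(\lambda^\circ)$ solve the problem restricted to $z(K_0)$. Inequality (1) holds on this set with $z^\circ$ in place of $z^*$.

Put $g_{c,v}(z)=\langle F_c(z),v-z_c\rangle$. Each entry is $2B^2$-Lipschitz and is nonpositive at $z^\circ$. For $\lambda,\lambda'\in K_0$,

$$\langle g(z(\lambda')),\lambda-\lambda'\rangle=\langle F(z(\lambda')),z(\lambda)-z(\lambda')\rangle.\tag{2}$$

Set $\xi=\rho^2/(200B^5)$. At step $t$, the server computes the centroid $\lambda_t$ of $K_t$ and sends a rounded copy $\tilde\lambda_t\in K_0$. The parties make one finely quantized propagation at $\zeta=z(\tilde\lambda_t)$, and the clients report their rounded lazy slopes $\hat g$. By Lemma 1 and Lipschitz continuity, $O(\Lambda)$ bits per number put every entry of $\hat g$ within $\xi/C$ of the corresponding entries of both $g(\zeta)$ and $g(z(\lambda_t))$.

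If $\max\hat g\le\rho/2$, return $\zeta$, which has the required property. Otherwise set

$$K_{t+1}=\{\lambda\in K_t:\langle\hat g,\lambda-\lambda_t\rangle\ge0\}.$$

This is a proper cut: some block has an entry above $\rho/2$, while its $\lambda_t$-average is at most $\xi$. A halfspace bounded by a hyperplane through the centroid retains at most a $1-1/e$ fraction of the volume [Grünbaum, 1960]. We measure volume in the affine hull of $K_0$.

The set $\lambda^\circ+\xi B^{-3}(K_0-\lambda^\circ)$ has relative volume at least $(\xi/B^3)^m$. Unless the procedure stops within $O(m\Lambda)$ steps, some point $\lambda$ of this set is therefore cut at some step $t$.

Write $z_t=z(\lambda_t)$. By (2), $\langle F(z_t),z(\lambda)-z_t\rangle\le2\xi$. Also $\|z(\lambda)-z^\circ\|\le\xi/B^2$. Thus $\|z_t-z^\circ\|^2\le3B\xi$, and

$$\max\hat g\le2B^2\sqrt{3B\xi}+\xi\le\rho/2.$$

The procedure would then have stopped at step $t$, a contradiction. ∎

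**Proof of Theorem 1.** Correctness follows from Lemma 2.

For one client, $v^*$ remains in $S$ until acceptance. By Lemma 3, after $t$ rejected exchanges,
$$1\le|S|\le e^{2d\Lambda-t/(d+1)}.$$
So $t\le2d(d+1)\Lambda$, and each exchange takes $O(d\Lambda)$ bits.

For several clients, the lists in step 1 exist. Indeed, $m_c>4Cd_c\Lambda$ independent weighted draws miss some required set with probability at most $e^{2d_c\Lambda-m_c/(2C)}<1$. A client can find a valid list by enumeration.

After step 2, we have $\zeta_c\in Z_c(u_c)$. Lemmas 1 and 4 give $\phi_c(v;\zeta_c,p_c)\le\rho+2B^3\rho\le3B^3\rho$ for every $v\in S_c$. So $H_c(u_c,p_c)$ misses $S_c$ and carries less than a $1/(2C)$ fraction of client $c$'s weight.

The product of the clients' total weights therefore grows by at most $e^{1/2}$ per repetition. By Lemma 2, the product of the weights of the $v_c^*$ at least doubles at each rejection. After $t$ rejections,

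$$2^t\le e^{2d\Lambda+t/2},$$

so $t\le11d\Lambda$. Applying Lemma 4 with $m=O(Cd\Lambda)$ gives the stated costs. ∎

## Appendix B: Proof of Theorem 2

Let $\eta_i^*(\Theta)$ be the optimal attack. Then $\nabla\mathcal R_i(\Theta)=\nabla_\Theta\mathcal A_i(\eta_i^*(\Theta),\Theta)$, and this gradient is $2\kappa L$-Lipschitz [Lin et al., 2020, Lemma 4.3]. In particular, $\|\nabla\mathcal R\|\le G$. Each $\mathcal R_i+\frac L2\|\cdot\|^2$ is a maximum of convex functions, so $\mathcal R+\frac L2\|\cdot\|^2$ is convex.

An attack is a split problem with $\Sigma=I$. Given its output $\hat\eta$, make an exchange at $u=Q(h_i(\hat\eta,\theta))$ and set

$$\hat g=\big(D_\theta h_i(\hat\eta,\theta)^\top p,\ \nabla_\psi\ell_i(u;\psi)\big).$$

Then $\|\hat g-\nabla\mathcal R_i\|\le L\delta+B(\rho+B\rho)+B\rho\le4B^2\delta$. Choose $\delta$ so that this last quantity equals $b:=1/(2B\mathcal K)$. Note that $b\le G/(2\mathcal K)$ and $3b^2\le L\Delta/\mathcal K$. All updates in (a) and (b) act separately on each party's block.

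**Part (a).** Given $\Theta^k$, the estimator has bias at most $b$ and variance at most $2\sigma^2+2b^2$. Smoothness and $2\kappa L\alpha\le1$ give

$$\mathbb E_k\mathcal R(\Theta^{k+1})\le\mathcal R(\Theta^k)-\tfrac\alpha2\|\nabla\mathcal R(\Theta^k)\|^2+\tfrac\alpha2b^2+2\kappa L\alpha^2(\sigma^2+b^2).$$

Summing bounds the average by $2\Delta/(\alpha\mathcal K)+4\kappa L\alpha\sigma^2+3b^2$. Finally, $3b^2\le\Delta/(\alpha\mathcal K)$.

**The proximal point.** For the other two parts, let $\bar\Theta$ minimize $\mathcal R+L\|\cdot-\Theta\|^2$, and let $\mathcal M(\Theta)$ be the minimum value. Then

$$\nabla\mathcal R(\bar\Theta)=2L(\Theta-\bar\Theta),\qquad\|\Theta-\bar\Theta\|\le G/(2L).\tag{3}$$

**Part (b).** Replace $G$ by $2G$, so that $\|\hat g\|\le G$.

*First stage.* Run $\mathcal K$ stochastic gradient steps with $\alpha=\sqrt{\Delta/(LG^2\mathcal K)}$. Weak convexity and (3) give $\langle\nabla\mathcal R(\Theta),\Theta-\bar\Theta\rangle\ge L\|\Theta-\bar\Theta\|^2$. Using $\bar\Theta^k$ as a candidate in the definition of $\mathcal M(\Theta^{k+1})$, we obtain

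$$\mathbb E_k\mathcal M(\Theta^{k+1})\le\mathcal M(\Theta^k)-\tfrac\alpha2\|\nabla\mathcal R(\bar\Theta^k)\|^2+\alpha bG+L\alpha^2G^2.$$

A uniformly chosen iterate $y_0$ therefore satisfies

$$\mathbb E\|\nabla\mathcal R(\bar y_0)\|^2\le4G\sqrt{L\Delta/\mathcal K}+2bG.\tag{4}$$

*Second stage.* Let $m=\lceil\mathcal K/J\rceil$ and $\lambda_j=2^{j-1}L$. Define

$$q_1=L\|\cdot-y_0\|^2,\qquad q_{j+1}=q_j+\tfrac{\lambda_j}2\|\cdot-y_j\|^2.$$

The quadratic $q_j$ has curvature $\lambda_j+L$; call its center $c_j$. The function $\mathcal R+q_j$ is $\lambda_j$-strongly convex; call its minimizer $x_j$. Thus $x_1=\bar y_0$. For $j=1,\dots,J$, compute $y_j=w_{m+2}$ from

$$w_2=c_j,\qquad w_{t+1}=w_t-\frac{\hat g(w_t)+\nabla q_j(w_t)}{\lambda_jt}.$$

Each $w_{t+1}$ is a convex combination of $w_t$ and $c_j-\hat g/(\lambda_j+L)$. So the iterates, like $x_j$, lie within $G/(\lambda_j+L)$ of $c_j$, and the numerator has norm at most $2G$. Since $b\le G/t$, the quantities $a_t=\mathbb E\|w_t-x_j\|^2$ satisfy

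$$a_{t+1}\le(1-2/t)a_t+\frac{8G^2}{\lambda_j^2t^2}.$$

Induction gives $a_t\le8G^2/(\lambda_j^2t)$. Hence $\epsilon_j:=\lambda_j\|y_j-x_j\|$ satisfies $\mathbb E\epsilon_j^2\le8G^2/m$.

The gradient of $\mathcal R+q_{j+1}$ at $x_j$ has norm $\epsilon_j$, so $\|x_{j+1}-x_j\|\le\epsilon_j/(2\lambda_j)$. Since $\nabla\mathcal R(x_j)=-\nabla q_j(x_j)$,

$$\|\nabla\mathcal R(x_{j+1})-\nabla\mathcal R(x_j)\|\le(2\lambda_j+L)\|x_{j+1}-x_j\|+\epsilon_j\le\tfrac52\epsilon_j.$$

Also $\lambda_J\ge\kappa L$, so $\|\nabla\mathcal R(y_J)-\nabla\mathcal R(x_J)\|\le2\epsilon_J$. The output $\hat\Theta=y_J$ thus satisfies

$$\mathbb E\|\nabla\mathcal R(\hat\Theta)\|^2\le2\,\mathbb E\|\nabla\mathcal R(\bar y_0)\|^2+100J^2G^2/m.$$

Together with (4), this proves (b).

**Part (c).** We express the computation of $\bar\Theta^k$ as a split problem. Client $c$ controls its $n$ perturbations and $\theta_c$, restricted to the ball of radius $G/L$ around $\theta_c^k$. It outputs its $n$ embeddings and the number $u_{0,c}=L\|\theta_c-\theta_c^k\|^2$. The server's function is

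$$\tilde\ell(u)=\min_\psi\Big\{\frac1n\sum_i\ell_i(u_i;\psi)+L\|\psi-\psi^k\|^2\Big\}+\sum_cu_{0,c}.$$

The objective in braces is $L$-strongly convex, and its minimizer $\psi(u)$ is $(B/L)$-Lipschitz. The composite function equals

$$\min_\psi\Big\{\frac1n\sum_i\mathcal A_i(\eta_i,\Theta)+L\|\Theta-\Theta^k\|^2\Big\}.$$

It is $L$-strongly convex in $\theta$, as a partial minimum of a jointly strongly convex function. It is $(\mu/n)$-strongly concave in $(\eta_i)_i$, as a minimum of such functions. The gradients of both displayed functions are partial gradients evaluated at $\psi(u)$, so they are Lipschitz with constants $(nBd)^{O(1)}$. We therefore have a split problem of width $nd+C$ and size $(nBd)^{O(1)}$.

By (3), its solution is $(\bar\theta^k,(\eta_i^*(\bar\Theta^k))_i)$, and $\psi(u)=\bar\psi^k$ there. Algorithm 1 and one more upload give $\|\Theta^{k+1}-\bar\Theta^k\|\le\delta'$ with $\Lambda=O(\log(nBd/\delta'))$. Then

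$$\mathcal R(\Theta^{k+1})\le\mathcal R(\Theta^k)-\frac{\|\nabla\mathcal R(\bar\Theta^k)\|^2}{4L}+G\delta'.$$

Summing and using smoothness bounds the average in (c) by $8L\Delta/\mathcal K+8LG\delta'+8(\kappa L\delta')^2$. A suitable $\delta'=(B\mathcal K)^{-O(1)}$ completes the proof. Corollary 1 follows by choosing $\mathcal K$ in (b) or (c). ∎

## Appendix C: Proof of Theorem 3

We construct a strongly convex function $f=\ell\circ h$. Negating $\ell$ gives the maximization problem. Hiding the pieces of a maximum is the classical device of Nemirovski and Yudin [1983]. The new task is to pass $\Theta(d^2)$ pieces through $d$ coordinates.

### C.1 The objective

Let $k=\lfloor(d-1)/4\rfloor\ge64$, and set

$$q=k^4+1,\qquad\beta=\frac1{4k^2},\qquad\tau=\frac{q+1}\beta,\qquad T=20k^3\tau.$$

We use the smooth maximum associated with sparsemax [Martins and Astudillo, 2016]:

$$\operatorname{sm}(y)=\max_{\nu\in\text{simplex}}\big\{\langle\nu,y\rangle+\tfrac12(1-\|\nu\|^2)\big\}.$$

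It is convex, nondecreasing, and commutes with adding a constant. Its gradient is the projection of $y$ onto the simplex, which is $1$-Lipschitz. It lies in $[\max y,\max y+\frac12]$ and is the identity on a single argument. An argument at least $1$ below the maximum has weight zero and can be deleted.

The nodes of our tree are the words over $[k]$ of length at most $k$. Write $a\preceq a'$ if $a$ is a prefix of $a'$. For nonempty words, choose unit vectors $e_a$ whose pairwise inner products have magnitude at most $1/(k^2T)$. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $k^{O(1)}$.

Let $\mathcal X$ be the ball of radius $kT$. Put $\eta_a=\langle e_a,\eta\rangle$ and $\eta_\emptyset=T$. Define

$$\lambda_a=\ln\Big(1+\sum_{a'\succeq a}e^{\eta_{a'}}\Big)+5\tau(k-|a|),\qquad m_{aj}=\lambda_{aj}-\operatorname{sm}(\lambda_{ai}:i\ne j),$$

$$r=\ln\Big(1+\sum_{|a|<k}e^{\eta_a-\sum_j\eta_{aj}}\Big)+\frac{\|\eta\|^2}{(kT)^2}.$$

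At most one child $aj$ of any node has positive *margin* $m_{aj}$.

The secret consists of a uniform word $s\in[k]^k$ and independent offsets $o_{tj}$, uniform on $\{2,\dots,q\}$, for $t,j\in[k]$. For $y\in\mathbb R^k$, let

$$Y_t(y)=\operatorname{sm}(y_j+o_{tj}:j\ne s_t),\qquad W_t(y)=(1-\beta)\operatorname{sm}(y_j:j\ne s_t)+\beta y_{s_t}.$$

With $y^t=(\lambda_{s_{<t}j})_{j\in[k]}$, define

$$f_{k+1}=-1,\qquad f_t=\operatorname{sm}\big(Y_t(y^t),W_t(y^t),f_{t+1}\big),\qquad f=f_1+r.$$

Each $\lambda_a$ is convex and nonnegative, with gradient and Hessian of norm at most $1$. So $f$ is $2/(kT)^2$-strongly convex and $k^{O(1)}$-smooth. It is $(k+3)$-Lipschitz within distance $1$ of $\mathcal X$.

**An accurate output reveals $s$.** At $\eta=T\sum_te_{s_{\le t}}\in\mathcal X$, each $\eta_a$ is within $1/k$ of $T\mathbf 1[a\preceq s]$. Hence $r\le\tau$ and $\lambda_a\le T\mathbf 1[a\preceq s]+(5k-4)\tau$. Since $\beta T=5k\tau$, this gives $\min f\le10k\tau$.

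At a point within distance $1$ of the minimizer, the nonnegative functions $f_1$ and $r$ are therefore at most $\gamma=11k\tau$. The bound on $f_1$ gives $\eta_{s_{<t}j}\le\gamma$ for $j\ne s_t$. The bound on $r$ then gives $\eta_{s_{\le t}}\ge\eta_{s_{<t}}-k\gamma$, so $\eta_{s_{\le t}}\ge T-k^2\gamma>\gamma$. Following the child with the largest $\eta_a$ from the root recovers $s$.

### C.2 Factoring through $4k+1$ coordinates

Fix $t$. Write $a=s_{<t}$, $m=m_{as_t}$ and $b=\operatorname{sm}(y^t_j:j\ne s_t)$, and abbreviate $Y=Y_t(y^t)$, $W=W_t(y^t)$. Then

$$b+2\le Y\le b+q,\qquad W=b+\beta m.$$

For $t<k$, every $\lambda$ used below level $t$ is at most $\lambda_{as_t}-5\tau$. Hence $f_{t+1}\le b+m-5\tau+q+k$. So $m\le4\tau$ implies $f_{t+1}\le b-1$, an inequality that also holds for $t=k$. Deleting dominated arguments gives three rules:

- **(R1)** If $m\le4\tau$, then $f_t=\operatorname{sm}(Y,W)$.
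- **(R2)** If $m\ge\tau$, then $f_t=\operatorname{sm}(W,f_{t+1})$. This equals $W$ if also $m\le4\tau$.
- **(R3)** If $m_{aj}\ge\tau$ for some $j\ne s_t$, then $f_t=\lambda_{aj}+o_{tj}$.

Thus a level with a clear winner needs only three numbers. The first level without one needs $k$ numbers, and later levels are irrelevant. We now implement this smoothly.

**The client.** Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi_i(m)=\chi(m/\tau-i)$, $\pi_\emptyset=1$ and $\pi_{aj}=\pi_a\chi_2(m_{aj})$. The embedding $h$ consists of $r$, the $k$ triples

$$(x_t,v_t,g_t)=\sum_{|a|=t-1}\sum_j\pi_a\,\chi_0(m_{aj})\,(j,\lambda_{aj},m_{aj}),$$

and the vector

$$y=\sum_{|a|<k}\Big(\pi_a-\sum_j\pi_{aj}\Big)(\lambda_{a1},\dots,\lambda_{ak}).$$

Pad with zeros to width $d$. The map $h$ does not depend on the secret.

**The server.** Fix a smooth $\omega:\mathbb R\to[0,1]$ supported in $(-\frac13,\frac13)$, with $\omega(0)=1$. Put $w_t=v_t-(1-\beta)g_t$ and $\ell_{k+1}=-1$, and define

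$$\begin{aligned}
\ell_t={}&(1-\chi_1(g_t))\operatorname{sm}(Y_t(y),W_t(y))+\chi_1(g_t)\sum_{j\ne s_t}\omega(x_t-j)(v_t+o_{tj})\\
&+\chi_1(g_t)\,\omega(x_t-s_t)\big[(1-\chi_3(g_t))w_t+\chi_3(g_t)\operatorname{sm}(w_t,\ell_{t+1})\big].
\end{aligned}$$

Let $\ell=\ell_1+r$.

**The identity $\ell\circ h=f$.** We show by downward induction that $\ell_t(h(\eta))=f_t(\eta)$ whenever $\pi_a=1$ for $a=s_{<t}$. The case $t=k+1$ is immediate. Let $\bar m=m_{aj}$ be the largest margin among the children of $a$.

If $\bar m\le2\tau$, then $y=y^t$, and (R1) gives $\operatorname{sm}(Y_t(y),W_t(y))=f_t$. When $\bar m\le\tau$, we also have $\chi_1(g_t)=0$, which finishes that case.

Suppose $\bar m\ge\tau$, so that $(x_t,v_t,g_t)=(j,\lambda_{aj},\bar m)$. The first summand of $\ell_t$ equals $(1-\chi_1(g_t))f_t$, since its coefficient vanishes for $\bar m\ge2\tau$. It remains to show that the expression multiplying $\chi_1(g_t)$ equals $f_t$.

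- If $j\ne s_t$, this is (R3).
- If $j=s_t$ and $m\le3\tau$, the bracket is $w_t=W=f_t$ by (R2).
- If $j=s_t$ and $m\ge3\tau$, then $\pi_{as_t}=1$. Induction and (R2) give $\operatorname{sm}(w_t,\ell_{t+1})=f_t$. The other term of the bracket is present only for $m<4\tau$, where $w_t=f_t$.

Taking $t=1$ proves the identity.

**Regularity.** At each $\eta$, at most one node per depth has $\pi_a>0$. A product of gates has zero gradient wherever it vanishes, because it is nonnegative and $C^1$. So only $O(k)$ summands contribute to $h$ or $Dh$, and both are bounded by $k^{O(1)}$ on $\mathcal X$.

Precompose each coordinate of $\ell$ with a smooth $1$-Lipschitz clipping function that is the identity on the range of $h$ and has value and second derivative bounded by $k^{O(1)}$. The derivative of $\ell_t$ with respect to $\ell_{t+1}$ lies in $[0,1]$. Each level therefore adds only $k^{O(1)}$ to the bounds on the value, the gradient, and the Lipschitz constant of the gradient, taken in that order. This proves property 1.

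Clipping maps each query cube into a cube of the same radius. It thus suffices to prove property 2 for the unclipped function.

### C.3 Counting queries

A query *reaches* level $t$ if $|x_{t'}-s_{t'}|<\frac12$ for all $t'<t$. If it does not reach level $t$, its answer does not involve $\ell_t$.

At level $t$, the query *touches* the following indices, with ties broken by a fixed rule:

1. the element of $[k]$ nearest to $x_t$;
2. a maximizer of $y_j$;
3. every $j$ with $y_j+o_{tj}>\max_i(y_i+o_{ti})-2$.

Consider the function

$$\ell_t^0=(1-\chi_1(g_t))\operatorname{sm}(y_j+o_{tj}:j\in[k])+\chi_1(g_t)\sum_j\omega(x_t-j)(v_t+o_{tj}),$$

which does not depend on $s_t$. Its restriction to the query cube is determined by the touched indices and their offsets.

If $s_t$ is not touched, then $\ell_t=\ell_t^0$ on the cube. Indeed, item 1 gives $\omega(x_t-s_t)=0$ there. Item 2 gives $W_t\le Y_t-2$ at the center, hence $W_t\le Y_t-1$ on the cube. Item 3 allows coordinate $s_t$ to be deleted from the smooth maximum throughout the cube.

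**One level.** Fix $t$, the algorithm's random bits, and the secrets at all other levels. In the *null run*, answer queries using $\ell_t^0$ in place of $\ell_t$. Let $N=\lfloor k/64\rfloor$. Let $U$ be the set of indices touched at level $t$ by the first $N$ queries that reach it, or by all of them if there are fewer.

We encode this part of the run as follows.

- For each such query, record the offsets of the indices in items 1 and 2, a maximizer of $y_j+o_{tj}$, and its offset. There are at most $k^{13}$ choices per query.
- For each $j\in U$, record $j$, the first query touching it, and one bit. If $j$ is first touched through item 3, its offset is one of two integers determined by the maximum, and the bit specifies which. There are at most $2kN\le k^2$ choices per index.

The record determines the touched sets, their offsets, and hence the answers, one query at a time. A fixed record with $|U|=\nu$ prescribes $\nu$ offsets, so it has probability at most $k^{-4\nu}$. Therefore

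$$\Pr(|U|=\nu)\le k^{13N-2\nu}.$$

It follows that $\Pr(|U|>7N)\le1/k$ and $\mathbb E|U|\le8N$. The null run is independent of $s_t$, so

$$\Pr(s_t\in U)\le8N/k\le1/8.$$

When $s_t\notin U$, the real and null runs agree through these queries.

**All levels.** Append to the algorithm one last query, whose coordinates $x_t$ spell the word decoded from its output. The preceding argument applies to this extended algorithm.

Call level $t$ *slow* if none of the first $N$ real queries that reach it touches $s_t$. Each level is slow with probability at least $7/8$. By Markov's inequality, at least $k/2$ levels are slow with probability at least $3/4$. If the algorithm succeeds with probability greater than $1/4$, some successful run therefore has at least $k/2$ slow levels.

In that run, the appended query reaches every level and touches every $s_t$, by C.1. So each slow level $t$ is reached by $N$ earlier queries that do not touch $s_t$. None of those queries reaches a deeper level, so these groups of queries are disjoint. Hence

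$$M\ge\frac k2\Big\lfloor\frac k{64}\Big\rfloor=\Omega(d^2).\qquad∎$$
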